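# Beyond the Nominal Decision: A Tight Factor of Three for Conformal Regret Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal regret sets calibrate the SPO+ loss and then re-optimize a predict-then-optimize decision for worst-case regret. The known exact methods can take exponential time. We determine how much this refinement can gain and how much of the gain is efficiently attainable. For every linear program, prediction, and threshold, the nominal decision is within a factor $3$ of minimax regret, and this constant is already sharp in the plane. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees a factor $3-\varepsilon$. Leaving the decision unchanged is therefore an optimal approximation algorithm. We trace the constant to the term of SPO+ that produces margin certificates. If this term has weight $\omega$, the approximation threshold is exactly $2+\omega$ for every rational $\omega>0$. At $\omega=0$, worst-case regret has a closed form and exact refinement takes polynomial time. For regularized convex problems calibrated with the reflected Fenchel–Young score of parameter $\lambda>1$, the sharp bound on the gain is $\max\{2\lambda,\lambda/(\lambda-1)\}$. The hardness proof is elementary apart from Valiant–Vazirani isolation and does not use the PCP theorem.

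## 1 Introduction

A predict-then-optimize (PTO) system forecasts the costs of a linear program (LP) and implements the optimizer of the forecast. Conformal robust optimization adds two steps. It calibrates a set of plausible costs, and it replaces the nominal decision by one that performs better over that set.

Zhao, Jiang, and Qi (2026a) showed that the calibration score determines whether the second step can accomplish anything. Under the exact regret score, the nominal decision is always minimax optimal. Under the SPO+ score, strict improvement is possible. They compute the improved decision by decomposing the SPO+ level set into polyhedra, one for each near-optimal vertex. There may be exponentially many such vertices.

Neither the size of the improvement nor the need for this effort follows from classical minimax-regret theory. The familiar factor $2$ for midpoint solutions relies on central symmetry of the uncertainty set. An SPO+ level set is asymmetric and nonconvex, and we will see that the factor $2$ fails for it. Classical hardness proofs design the feasible region and the uncertainty set separately. Here the set is dictated by the feasible region, the prediction, and a single number. We therefore ask: *By what factor can conformal regret refinement improve on the nominal decision, and how much of that factor can an efficient algorithm secure?*

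We answer both parts and identify the term of the score that is responsible.

- **A sharp bound on the value of refinement.** Refinement over an SPO+ set reduces worst-case regret by a factor of at most $3$, whatever the dimension, margin, or threshold. Pentagons approach this factor. We also find the sharp constant for every reflected Fenchel–Young score on convex problems.

- **A matching computational threshold.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees a constant factor below $3$. This holds even if the algorithm may return any feasible point and is compared only with the best vertex. The certificate values are NP-hard to approximate within any polylogarithmic factor.

- **The cost of margin certification.** Giving weight $\omega$ to one term of SPO+ yields the certificate $(\eta-2\omega\Gamma)_+$, where $\eta$ is the threshold and $\Gamma$ is the predicted margin. Every positive weight has approximation threshold $2+\omega$. Weight zero admits an exact polynomial-size LP on every polytope.

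## 2 Related Work

**Decision-aware conformal scores.** Elmachtoub and Grigas (2022) introduced SPO+ as a training loss. The sets and refinement problems studied here are due to Zhao, Jiang, and Qi (2026a). The closest subsequent work is Zhao, Jiang, and Qi (2026b), which extends the score to convex problems and decomposes it into three optimality gaps. We use that decomposition to define the weighted scores. That paper also characterizes when refinement has positive value and bounds the value additively under strong convexity. Our bounds are multiplicative and need no curvature. We know of no published hardness result for these sets.

**Approximation of minimax regret.** With interval costs, the midpoint solution is a $2$-approximation (Kasperski and Zieliński 2006; Conde 2010). Mastin, Jaillet, and Chin (2015) prove this by averaging two opposite scenarios. Our upper bound adapts that idea to a set that is not closed under reflection. Evaluating the regret of an interval LP is strongly NP-hard (Averbakh and Lebedev 2005). Under the Unique Games Conjecture, Kasperski and Zieliński (2026) prove inapproximability factors of about $1.0287$ for interval LPs and $4/3$ for interval assignment. These results do not concern SPO+ sets. Our formula at weight zero is a projective version of the LP for the Minkowski center of a polytope (Belloni and Freund 2008; den Hertog, Pauphilet, and Soali 2023).

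**Hardness of nonconvex optimization over polytopes.** Bellare and Rogaway (1995) and Brieden (2002) derive inapproximability of quadratic and norm maximization from proof systems. We need more than a gap in value, because the nearly optimal directions must also be nearly parallel. Our construction combines low-degree extensions (Babai et al. 1991), local distributions (Sherali and Adams 1990), rounding by conditioning (Barak, Raghavendra, and Steurer 2011), and isolation (Valiant and Vazirani 1986). Local distributions over low-degree extensions also appear in no-signaling proofs (Kalai, Raz, and Rothblum 2014). Bhattiprolu, Guruswami, and Ren (2025) use codes to obtain PCP-free gaps over finite fields.

## 3 Problem Setup and Regret Profiles

### 3.1 Weighted SPO+ Scores

Let $\mathcal X=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ be a polytope with at least two points, and let $\mathcal V$ be its vertex set. Write
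$$\operatorname{Reg}(x,c):=c^\top x-\min_{y\in\mathcal X}c^\top y .$$
Fix a prediction $\hat c$ with unique optimizer $\hat v$, and set
$$\Delta(x):=\operatorname{Reg}(x,\hat c),\qquad z(x):=2\Delta(x),\qquad \Gamma:=\min_{v\in\mathcal V\setminus\{\hat v\}}\Delta(v).$$
Let $x^*(c)$ be an optimal vertex under $c$, with ties broken toward smaller $\Delta$. For $\omega\ge0$, define
$$s_\omega(c,\hat c):=\operatorname{Reg}(\hat v,c)+\operatorname{Reg}(\hat v,2\hat c-c)+2\omega\,\Delta(x^*(c)).\tag{1}$$
Expanding the three terms gives $s_1(c,\hat c)=\max_{y\in\mathcal X}(c-2\hat c)^\top(y-x^*(c))$. Thus **$\omega=1$ is SPO+**. Every $s_\omega$ dominates the nominal regret and can serve as a split-conformal score.

### 3.2 Refinement and Admissible Profiles

For a finite threshold $\eta>0$, define
$$\rho(x):=\sup_{c:\ s_\omega(c,\hat c)\le\eta}\operatorname{Reg}(x,c),\qquad R_{\rm pure}:=\min_{x\in\mathcal V}\rho(x),\qquad R_{\rm cont}:=\min_{x\in\mathcal X}\rho(x).$$
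At $\omega=1$ these are the quantities of Zhao, Jiang, and Qi (2026a), who also show that they do not depend on the tie rule. As in their main theory, costs range over all of $\mathbb R^n$.

It is convenient to describe a cost by the regret function it induces. Call an affine function $r$ on $\mathcal X$ an *admissible profile* with *anchor* $v\in\mathcal X$ if
$$r(v)=0,\qquad 0\le r(y)\le\eta+z(y)-\omega z(v)\quad\text{for all }y\in\mathcal X.\tag{2}$$

**Lemma 1 (Profile representation).** *For every $x\in\mathcal X$, $\rho(x)$ is the maximum of $r(x)$ over admissible profiles. Every admissible profile has an anchor in $\mathcal V$.*

Hence $\rho$ is invariant under affine bijections that preserve $z$, and we may describe polytopes by inequalities. Taking $y=\hat v$ in (2) shows that every anchor satisfies $\omega z(v)\le\eta$. It also gives the margin certificate $\rho(\hat v)\le(\eta-2\omega\Gamma)_+$. Proofs of all numbered results are in the appendix.

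## 4 Value and Complexity of Regret Refinement

We first bound the gain from refinement. We then show that the bound is the computational threshold. Finally, we give two exactly solvable cases and extend the bound to convex problems.

### 4.1 The Value of Refinement

The reflection $2\hat c-c$ of a cost in the level set can leave the set. However, the damped reflection $2\hat c-c/(1+\omega)$ always stays inside. Every decision must face both costs, which gives the following inequality.

**Theorem 1 (Sharp value of refinement).** *For every $\omega\ge0$ and $x\in\mathcal X$,*
$$\rho(\hat v)+2(1+\omega)\Delta(x)\le(2+\omega)\rho(x).\tag{3}$$
*In particular, for SPO+,*
$$R_{\rm cont}\le R_{\rm pure}\le\rho(\hat v)\le3R_{\rm cont}.$$
*For each $\omega>0$, the supremum of $\rho(\hat v)/R_{\rm pure}$ over instances with $R_{\rm pure}>0$ equals $2+\omega$.*

The theorem has a direct statistical consequence. Suppose $\eta$ is a finite split-conformal SPO+ threshold at miscoverage level $\alpha$. The realized cost lies in the level set with probability at least $1-\alpha$. On that event, the *unrefined* decision has regret at most $3R_{\rm cont}$.

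### 4.2 The Approximation Threshold

Let $L$ be the encoding length of a rational instance $(A,b,\hat c,\eta)$.

**Theorem 2 (Optimality of the nominal decision).** *Fix a rational $\omega>0$ and an integer $\beta\ge1$.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, on every instance and with probability at least $2/3$, a point $x\in\mathcal X$ such that*
$$\rho(x)\le\bigl(2+\omega-(\log L)^{-\beta}\bigr)R_{\rm pure}.$$
2. *Unless $\mathrm P=\mathrm{NP}$, none of the values $\rho(\hat v)$, $R_{\rm pure}$, and $R_{\rm cont}$ can be approximated within a factor $(\log L)^\beta$ in polynomial time.*

Because $R_{\rm cont}\le R_{\rm pure}$, part 1 covers both pure and continuous refinement. Together with Theorem 1, it shows that both problems have approximation threshold exactly $3$ for SPO+.

The proof has two stages. The first encodes a formula as a polyhedral cone. In certain distinguished coordinates, the cone is nearly zero if the formula is unsatisfiable and nearly one-dimensional if the formula has a unique solution. Below, $\mathbb E_i$ denotes the uniform average over $i\in I$.

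**Proposition 1 (A cone with one hidden direction).** *Let $\varphi$ be a 3-CNF formula with $N\ge16$ variables, and let $1/\xi$ be a positive integer. There are finite sets $I,\mathbb F$ and a cone $\mathcal C=\{p\ge0:Qp=0\}$ with the following properties. One coordinate, written $|p|$, is at least as large as every other coordinate. Some of the other coordinates are labeled $p_{ia}$, for $(i,a)\in I\times\mathbb F$.*

*(a) Each satisfying assignment gives a map $F:I\to\mathbb F$ and a vector $p^F$ spanning an extreme ray of $\mathcal C$, with $|p^F|=1$ and $p^F_{ia}=\mathbf 1\{a=F(i)\}$.*

*(b) If $\varphi$ is unsatisfiable, then $\mathbb E_i\max_a p_{ia}\le\xi|p|$ for all $p\in\mathcal C$.*

*(c) If $\varphi$ has exactly one satisfying assignment, then for each $p\in\mathcal C$ there is a number $\psi$ with*
$$\mathbb E_i\max_a\bigl|p_{ia}-\psi p^F_{ia}\bigr|\le\xi|p| .$$

*If $1/\xi$ is at most a fixed power of $\log N$, the integer matrix $Q$ can be constructed in polynomial time.*

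The second stage builds a polytope whose own level set has the largest possible asymmetry along the hidden direction. Choose $\gamma$ with $1/\gamma$ a positive integer, and set
$$\kappa:=1+\omega,\qquad \gamma\le\min\Bigl\{\frac\omega2,\frac1{12\kappa}\Bigr\},\qquad \sigma:=\frac{\kappa}{1+\kappa},$$
$$\xi:=\gamma^2,\qquad \eta:=\frac1\gamma,\qquad T:=\frac{\eta+1}{\omega},\qquad M:=\frac\eta\gamma .$$
A decision is a tuple $x=(p,p',w,t)$ with $w\in\mathbb R^I$ and $t\in\mathbb R$. Write
$$f_{ia}:=p_{ia}-p'_{ia},\qquad \bar w:=\mathbb E_iw_i,\qquad z(x):=t+2\bar w .$$
Define $\mathcal X_\varphi$ by the following constraints, for all $i$ and $a$:
$$p,p'\in\mathcal C,\qquad t\ge0,\tag{4a}$$
$$w_i\ge\gamma(|p|+|p'|),\qquad w_i\ge\gamma(2|p|+|p'|-\sigma),\tag{4b}$$
$$-w_i-\kappa t\le f_{ia}\le w_i+1,\tag{4c}$$
$$f_{ia}\ge-w_i-\kappa T,\qquad z(x)\le M.\tag{4d}$$
All variables are nonnegative and bounded. The origin is feasible and is the only feasible point with $z=0$. We take $\hat c^\top x=z(x)/2$, so that $\hat v=0$ and $z=2\Delta$.

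In this construction, $w$ makes the errors in Proposition 1 negligible to the adversary. The variable $t$ and the cutoff $T$ create the asymmetry. The second inequality in (4b) places a vertex at the best hedge.

**Proposition 2 (Regret of the hard instances).** *Let $\Phi(x):=\mathbb E_i\max_a f_{ia}-\bar w$.*

*(a) If $\varphi$ is unsatisfiable, then $\Phi\le0$ on $\mathcal X_\varphi$ and $\rho(\hat v)\le11\gamma$.*

*(b) If $\varphi$ is satisfiable, then $\rho(x)\ge1-3\gamma$ for every feasible $x$ with $\Phi(x)\le0$, including $x=\hat v$.*

*(c) If $\varphi$ has exactly one satisfying assignment, then $R_{\rm pure}\le\frac1{2+\omega}+22\gamma$.*

On a uniquely satisfiable formula, any appreciable improvement over the nominal decision therefore has $\Phi(x)>0$. This inequality is easy to check and proves that the formula is satisfiable.

### 4.3 Exactly Solvable Cases

Theorem 2 holds for arbitrarily small positive weights, but not at weight zero. Let $J$ be the set of coordinates that are not identically zero on $\mathcal X$.

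**Theorem 3 (Closed form at weight zero).** *Let $\omega=0$, and put $\theta_j:=\max_{y\in\mathcal X}y_j/(\eta+z(y))$ for $j\in J$. Then*
$$\rho(x)=\eta+z(x)-\min_{j\in J}\frac{x_j}{\theta_j}.\tag{5}$$
*Consequently, $R_{\rm pure}=\rho(\hat v)=\eta$ and*
$$R_{\rm cont}=\min_{x,t}\{\eta+z(x)-t:\ x\in\mathcal X,\ \ x_j\ge\theta_jt\ \text{ for all }j\in J\}.$$

Each $\theta_j$ is the value of a linear-fractional program, and hence of an LP (Charnes and Cooper 1962). Exact refinement thus takes at most $n+1$ LPs. The refinement is nontrivial: on $\mathcal X=[0,1]$, formula (5) gives $R_{\rm cont}=\eta(\eta+2\Gamma)/(2\eta+2\Gamma)<\eta$. Since $s_0\le s_1$, the calibrated threshold is also no larger than that of SPO+. What is lost is the margin certificate.

SPO+ itself is tractable when the standard-form vertices, including any slack coordinates, are binary. This covers assignment problems and shortest paths in acyclic networks.

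**Proposition 3 (Binary standard form).** *Let $\omega=1$ and $\mathcal V\subseteq\{0,1\}^n$. Put $\delta_j:=\min\{z(y):y\in\mathcal X,\ y_j=1\}$ for $j\in J$. Then*
$$\rho(x)=z(x)+\max_{j\in J:\ \delta_j\le\eta}\{\eta(1-x_j)-\delta_j\}.$$
*Hence continuous refinement is a polynomial-size LP, and $\hat v$ is the unique pure refinement.*

### 4.4 Reflected Fenchel–Young Scores

In this subsection, $\mathcal X$ is any compact convex set and the objective is $g(x)+c^\top x$, with $g$ continuous and convex. Define $\operatorname{Reg}$, $\Delta$, and $\hat v$ for this objective, and let $x^*(c)$ be any selection of optimizers. For $\lambda>1$, the score of Zhao, Jiang, and Qi (2026b) is
$$S_\lambda(c):=(\lambda-1)\operatorname{Reg}\Bigl(x^*(c),\frac{\lambda\hat c-c}{\lambda-1}\Bigr).$$
Let $\rho^\lambda(x)$ be the supremum of $\operatorname{Reg}(x,c)$ over $\{c:S_\lambda(c)\le\eta\}$.

For an LP, $S_\lambda$ is SPO+ at the prediction $\lambda\hat c/2$, so the approximation threshold is $3$ for every rational $\lambda>1$. A nonlinear $g$ removes the freedom to rescale the objective, and the largest gain changes.

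**Theorem 4 (Sharp value for convex problems).** *For every $x\in\mathcal X$,*
$$\rho^\lambda(\hat v)\le\max\Bigl\{2\lambda,\frac{\lambda}{\lambda-1}\Bigr\}\,\rho^\lambda(x).$$
*For every $\lambda>1$, the constant is best possible already in dimension one.*

The constant is $4$ at the default choice $\lambda=2$. It attains its minimum of $3$ at $\lambda=3/2$.

## 5 Illustrative Geometry

A planar example shows how the factor $3$ arises for SPO+. For an integer $N\ge4$, let $\mathcal X$ be the pentagon with vertices
$$v=(0,2),\quad u=(N,1),\quad \hat v=(3N,0),\quad y^+=(2N^2,N^2+2),\quad y^\uparrow=(0,N^3+2).$$
Take $\hat c=(0,\tfrac12)$ and $\eta=N^2$, so that $z(x)=x_2$. The profile $r(x)=x_1$ satisfies (2) with anchor $v$. Hence $\rho(\hat v)\ge3N$.

Now consider any admissible profile $r$, with gradient $(c_1,c_2)$. Its vertex anchor has $z\le\eta$, which leaves three cases.

- If the anchor is $u$, then $r(u)=0$.
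- If the anchor is $v$, then $r(y^\uparrow)\ge0$ gives $c_2\ge0$. The bound $r(y^+)\le2N^2$ then gives $c_1\le1$. Thus $r(u)=Nc_1-c_2\le N$.
- If the anchor is $\hat v$, then $c_2N^3=r(y^\uparrow)-r(v)\le N^3+N^2+2$ gives $c_2\le1+2/N$. The bound $r(y^+)\ge0$ gives $-c_1\le c_2(N^2+2)/(2N^2-3N)$. Thus $r(u)=-2Nc_1+c_2\le N+O(1)$.

Therefore $\rho(u)\le N+O(1)$, and the gain tends to $3$. Along the nearly flat bottom of the pentagon, the adversary can tilt costs with slope $1$ in one direction but only about $1/2$ in the other. The polytope $\mathcal X_\varphi$ reproduces this imbalance along a direction that encodes a satisfying assignment.

## 6 Conclusion

Refinement over SPO+ conformal regret sets can reduce worst-case regret by a factor of up to $3$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient method has a better constant guarantee than the nominal decision. The term of the score that provides margin certificates is also the source of this hardness, since removing it makes exact refinement polynomial. These are worst-case statements and are consistent with fast refinement on structured instances. We leave open whether the threshold for finding a decision holds under $\mathrm P\ne\mathrm{NP}$ alone, and whether exact SPO+ refinement is polynomial for fractional knapsack.

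## A Proofs and Extended Analysis

### A.1 Main Results

#### Profiles and the damped reflection

**Proof of Lemma 1.** Fix $c$ and let $r=\operatorname{Reg}(\cdot,c)$. For every $y\in\mathcal X$,
$$r(y)-z(y)=\operatorname{Reg}(\hat v,c)+(2\hat c-c)^\top(\hat v-y).$$
Maximizing over $y$ and using the tie rule gives
$$s_\omega(c,\hat c)=\max_{\mathcal X}(r-z)+\omega\min\{z(v):v\in\mathcal X,\ r(v)=0\}.$$
Thus $s_\omega(c,\hat c)\le\eta$ exactly when $r$ is admissible. The minimum is over a face, so a vertex attains it. Conversely, every affine function with minimum zero on $\mathcal X$ is the regret function of its gradient.

The pairs $(r,v)$ satisfying (2) form a compact set, because $0\le r\le\eta+z$. This set contains $(0,\hat v)$. Hence the supremum defining $\rho$ is attained. ∎

**Proof of Theorem 1.** Put $\kappa=1+\omega$, and choose an admissible $r$ with $r(\hat v)=\rho(\hat v)$. Let $u$ maximize $r/\kappa-z$ over $\mathcal X$, with maximum value $G$. Comparing $u$ with $\hat v$ and using $r\le\eta+z$ gives
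$$0\le r(\hat v)\le\kappa G=r(u)-\kappa z(u)\le\eta-\omega z(u).\tag{6}$$
Define $r':=z-r/\kappa+G$. Then $r'\ge0$ and $r'(u)=0$. Since $r\ge0$ and $\kappa\ge1$, (6) yields
$$r'\le z+G\le z+\kappa G\le\eta+z-\omega z(u).$$
So $r'$ is admissible with anchor $u$. For every $x\in\mathcal X$,
$$(1+\kappa)\rho(x)\ge r(x)+\kappa r'(x)=\kappa z(x)+\kappa G\ge\kappa z(x)+\rho(\hat v),$$
which is (3).

For sharpness, fix a uniquely satisfiable formula and let $\gamma\to0$ in Proposition 2(b) and (c). The proof of that proposition does not use Theorem 1. ∎

#### The hidden-direction cone

**Proof of Proposition 1.** *Construction.* Set $h=\lceil\sqrt{\log_2N}\rceil$ and $d=\lceil\log N/\log h\rceil$. Let $q$ be the least prime that is at least $12hd/\xi^2$. Put
$$\mathbb F=\mathbb F_q,\qquad I=\mathbb F^d,\qquad H=\{0,\dots,h-1\}\subset\mathbb F,\qquad \zeta=\frac{hd}q\le\frac{\xi^2}{12}.$$
Identify the variables of $\varphi$ with distinct points of $H^d$. A *constraint* is a set $S\subseteq I$ together with a list of allowed patterns in $\mathbb F^S$. We use three kinds.

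- Each axis-parallel line allows the univariate polynomials of degree less than $h$.
- Each point of $H^d$ allows $\{0,1\}$ if it represents a variable, and $\{0\}$ otherwise.
- Each clause allows the binary patterns that satisfy it.

A *solution* is a map $F:I\to\mathbb F$ that obeys all constraints. By interpolation in each coordinate, every function on $H^d$ has exactly one extension that obeys the line constraints. Solutions therefore correspond bijectively to satisfying assignments.

A *local system* $\mu$ of mass $|\mu|$ consists of nonnegative measures of that total mass: a measure $\mu_i$ on $\mathbb F$ for each $i\in I$, and a measure $\mu_S$ on the allowed patterns of each constraint. We require $\mu_S$ to have marginal $\mu_i$ at every $i\in S$.

Let $\mathcal C$ consist of the tuples $p=(\mu,(\mu^{ia})_{i\in I,a\in\mathbb F})$ of local systems that satisfy, for all indices,
$$\sum_a\mu^{ia}=\mu,\qquad \mu^{ia}_i(b)=0\ \ (b\ne a),\qquad \mu^{ia}_j(b)=\mu^{jb}_i(a).\tag{7}$$
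Set $|p|=|\mu|$ and $p_{ia}=\mu_i(a)$. Every coordinate is at most $|p|$. By (7), $\mu^{ia}$ has mass $\mu_i(a)$. When this mass is positive, let $\bar\mu^{ia}$ be its normalization to mass one.

If $1/\xi=(\log N)^{O(1)}$, then $q=(\log N)^{O(1)}$. Since $d=O(\log N/\log\log N)$, there are $q^d=N^{O(1)}$ points. Each of the $dq^{d-1}$ lines has $q^h=N^{o(1)}$ patterns. The construction therefore takes polynomial time.

*Part (a).* For a solution $F$, let $\mu^F$ consist of the point masses at the restrictions of $F$. Define $p^F$ by $\mu=\mu^F$ and $\mu^{ia}=\mathbf 1\{a=F(i)\}\mu^F$.

Suppose $p\in\mathcal C$ has support contained in that of $p^F$. Then $\mu=|p|\mu^F$, and the first equation of (7) gives $p=|p|p^F$. Since $\mathcal C$ lies in the nonnegative orthant, $p^F$ spans an extreme ray.

*Step 1: disagreement at one point spreads to all points.* For local systems $\nu,\nu'$ of mass one, put
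$$D_i(\nu,\nu')=1-\sum_a\nu_i(a)\nu'_i(a).$$
For a line $S$, let $P_S$ be the probability that independent samples from $\nu_S$ and $\nu'_S$ are different polynomials. Different polynomials agree at fewer than $h$ of the $q$ points of $S$. Hence, for every $j\in S$,
$$\mathbb E_{i\in S}D_i\ge P_S-h/q\ge D_j-h/q.\tag{8}$$
Start at any $j\in I$ and resample its $d$ coordinates uniformly, one at a time. The final point is uniform on $I$. Applying (8) at each step gives
$$\mathbb E_iD_i(\nu,\nu')\ge D_j(\nu,\nu')-\zeta\qquad\text{for every }j\in I.\tag{9}$$

*Step 2: rounding.* Suppose $\mathbb E_iD_i(\nu,\nu)<1/4$, and let $F(i)$ be the most likely value under $\nu_i$. We claim that $F$ is a solution.

By (9), $D_i(\nu,\nu)<1/3$ at every point. Therefore
$$\nu_i(F(i))\ge\sum_a\nu_i(a)^2>2/3 .$$
For a constraint $S$ with at most three points, a union bound shows that $F|_S$ has positive probability under $\nu_S$. It is thus an allowed pattern.

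For a line $S$, (8) gives $P_S<1/3+1/12<1/2$. Some polynomial therefore has probability greater than $1/2$ under $\nu_S$. Its value at each $i\in S$ has probability greater than $1/2$ under $\nu_i$, and so equals $F(i)$. This proves the claim.

*Step 3: likely values come from solutions.* By homogeneity, assume $|p|=1$. Let $\Lambda_i$ be the set of values that solutions take at $i$. Define
$$W_{ij}:=\sum_a\sum_{b\ne b'}\mu^{ia}_j(b)\,\mu^{ia}_j(b').$$
We evaluate this sum in two ways, the second using the symmetry in (7). Omitting terms of zero mass,
$$W_{ij}=\sum_a\mu_i(a)^2D_j(\bar\mu^{ia},\bar\mu^{ia})=\sum_{b\ne b'}\mu_j(b)\mu_j(b')\bigl(1-D_i(\bar\mu^{jb},\bar\mu^{jb'})\bigr).$$
For $b\ne b'$ we have $D_j(\bar\mu^{jb},\bar\mu^{jb'})=1$. The second expression and (9) then give $\mathbb E_iW_{ij}\le\zeta$ for every $j$.

If $a\notin\Lambda_i$, then $\mathbb E_jD_j(\bar\mu^{ia},\bar\mu^{ia})\ge1/4$. Otherwise, Step 2 would give a solution with $F(i)=a$. Averaging the first expression over $i$ and $j$ now yields
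$$\mathbb E_i\sum_{a\notin\Lambda_i}\mu_i(a)^2\le4\zeta .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_i\max_{a\notin\Lambda_i}\mu_i(a)\le2\sqrt\zeta.\tag{10}$$

*Parts (b) and (c).* If $\varphi$ is unsatisfiable, every $\Lambda_i$ is empty, and (10) proves (b).

If $F$ is the only solution, take $\psi=\min_j\mu_j(F(j))$. Since $D_i(\mu,\mu^F)=1-\mu_i(F(i))$, (9) gives $\mathbb E_i|\mu_i(F(i))-\psi|\le\zeta$. Together with (10), this bounds the average in (c) by $2\sqrt\zeta+\zeta\le\xi$. ∎

#### The level set of the hard instance

**Proof of Proposition 2.** *Part (b).* Let $F$ come from a satisfying assignment, and define
$$r^*(x):=1+\bar w-\mathbb E_if_{i,F(i)} .$$
By (4c) and (4d), every feasible point satisfies
$$0\le r^*\le1+2\bar w+\kappa\min\{t,T\}\le1+2\bar w+t+\omega T=\eta+2+z .$$
The point $v^*=((1+2\gamma)p^F,0,2\gamma\mathbf 1,0)$ is feasible, because $4\gamma\le1/3<\sigma$. It has $r^*(v^*)=0$ and $z(v^*)=4\gamma$. Moreover,
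$$(1-3\gamma)(\eta+2)=\eta-1-6\gamma\le\eta-4\omega\gamma .$$
Hence $(1-3\gamma)r^*$ is admissible with anchor $v^*$. Part (b) follows from $r^*\ge1-\Phi$.

For parts (a) and (c), fix an arbitrary admissible profile $r$ with anchor $v$. Write $r(x)=\ell(x)-\ell(v)$, where $\ell$ is linear on the ambient space. Let $p^*=0$ in case (a), and let $p^*=p^F$ in case (c).

*Step 1: bounds on $\ell$.* Let $\mathcal K$ be the cone defined by (4a) and
$$w_i\ge\gamma(2|p|+|p'|),\qquad -w_i-\kappa t\le f_{ia}\le w_i .$$
Adding an element of $\mathcal K$ to a point preserves (4a)–(4c).

The anchor satisfies $t\le z(v)\le\eta/\omega<\min\{T,M\}$. In view of (4c), all inequalities in (4d) are therefore strict at $v$. So, for each $k\in\mathcal K$, the point $v+sk$ is feasible for small $s>0$. Since $v$ minimizes $r$,
$$\ell(k)\ge0\qquad(k\in\mathcal K).\tag{11}$$

Next, suppose that $s>0$ and $sk$ is feasible. Then $s\ell(k)=r(sk)-r(0)\le\eta+sz(k)$, so
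$$\ell(k)\le z(k)+\eta/s.\tag{12}$$
Let $\mathcal K_0$ be the subcone of $\mathcal K$ on which $f_{ia}\ge-w_i$ for all $i,a$. For nonzero $k\in\mathcal K_0$, the choice $s=M/z(k)$ is feasible. Hence
$$\ell(k)\le(1+\gamma)z(k)\qquad(k\in\mathcal K_0).\tag{13}$$
Define
$$e:=(p^*,0,0,0),\qquad k_1:=(p^*,p^*,3\gamma\mathbf 1,0)\in\mathcal K_0 .$$

*Step 2: only the direction $e$ matters.* We show that
$$\ell(v)\ge\bar\tau\,\ell(e)-11\gamma\qquad\text{for some }\bar\tau\in[0,1].\tag{14}$$
Write $v=(p,p',w,t)$ and $m=|p|+|p'|$. Applying Proposition 1 to $p$ and $p'$ gives a real number $\tau$ with
$$f_{ia}=\tau p^*_{ia}+\varepsilon_{ia},\qquad\mathbb E_i\max_a|\varepsilon_{ia}|\le\gamma^2m .$$
Let $B=\{i:\max_a|\varepsilon_{ia}|>\gamma m\}$. By Markov's inequality, $B$ contains at most a $\gamma$ fraction of $I$. (It is empty if $m=0$.) For $i\notin B$, (4b) gives $|\varepsilon_{ia}|\le w_i$.

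Set $\bar\tau=\min\{1,\max\{0,\tau\}\}$ and $k_B=(0,0,\gamma\mathbf 1+\mathbf 1_B,0)\in\mathcal K_0$. We claim that
$$y:=v-\bar\tau e+k_1+k_B=\bigl(p+(1-\bar\tau)p^*,\ p'+p^*,\ w+4\gamma\mathbf 1+\mathbf 1_B,\ t\bigr)$$
belongs to $\mathcal K$. Condition (4a) is clear. The mass inequality follows from (4b), since
$$\gamma(2|p|+|p'|+3)\le w_i+(\sigma+3)\gamma\le w_i+4\gamma .$$
It remains to bound the differences $f'_{ia}=f_{ia}-\bar\tau p^*_{ia}$ of $y$. There are four cases.

- If $i\in B$, then $f_{ia}-1\le f'_{ia}\le f_{ia}$. By (4c), $-(w_i+1)-\kappa t\le f'_{ia}\le w_i+1$.
- If $i\notin B$ and either $p^*_{ia}=0$ or $\tau\in[0,1]$, then $f'_{ia}=\varepsilon_{ia}\in[-w_i,w_i]$.
- If $i\notin B$, $p^*_{ia}=1$, and $\tau>1$, then $-w_i\le\varepsilon_{ia}\le f'_{ia}=f_{ia}-1\le w_i$.
- If $i\notin B$, $p^*_{ia}=1$, and $\tau<0$, then $-w_i-\kappa t\le f_{ia}=f'_{ia}\le\varepsilon_{ia}\le w_i$.

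Thus $y\in\mathcal K$, and (11) gives $\ell(y)\ge0$. Since $z(k_1+k_B)\le10\gamma$, (13) gives $\ell(k_1+k_B)\le11\gamma$. These two inequalities prove (14).

*Part (a).* Here $e=0$, so (14) gives $r(0)=-\ell(v)\le11\gamma$. As $r$ was arbitrary, $\rho(\hat v)\le11\gamma$. At every feasible point, Proposition 1(b) and (4b) give $\Phi\le\gamma^2|p|-\gamma|p|\le0$.

*Part (c).* Define
$$k_2:=(0,p^*,3\gamma\mathbf 1,1/\kappa)\in\mathcal K,\qquad k_3:=(0,0,0,1/\kappa)\in\mathcal K_0 .$$
Then $e=k_1-k_2+k_3$. For $s=\kappa\eta/\omega$, the point $sk_2$ has $t=\eta/\omega<T$ and $z=(1+6\kappa\gamma)\eta/\omega\le M$. It is therefore feasible, and (12) gives
$$\ell(k_2)\le\frac1\kappa+6\gamma+\frac\omega\kappa=1+6\gamma .$$
By (13), $\ell(k_1+k_3)\le(1+\gamma)(1/\kappa+6\gamma)\le1/\kappa+8\gamma$. Combining these bounds with (11) yields the asymmetric range
$$-1-6\gamma\le\ell(e)\le\frac1\kappa+8\gamma.\tag{15}$$

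Consider the feasible point $x^\circ:=(\sigma p^*,0,\sigma\gamma\mathbf 1,0)$. By (13), $\ell(x^\circ)\le\sigma\ell(e)+3\gamma$. Using (14), (15), and $\sigma-\bar\tau\in[\sigma-1,\sigma]$,
$$\begin{aligned}r(x^\circ)&\le(\sigma-\bar\tau)\ell(e)+14\gamma\\&\le\max\bigl\{\sigma(1/\kappa+8\gamma),\ (1-\sigma)(1+6\gamma)\bigr\}+14\gamma\\&\le\frac1{2+\omega}+22\gamma .\end{aligned}$$
The last step uses $\sigma/\kappa=1-\sigma=1/(2+\omega)$. The same bound therefore holds for $\rho(x^\circ)$.

Finally, suppose $x^\circ$ is the midpoint of two feasible points. Both have $p'=0$ and $t=0$, and both make the two inequalities in (4b) tight. This forces $|p|=\sigma$ and $w=\sigma\gamma\mathbf 1$. Since $p^*$ spans an extreme ray, both have $p=\sigma p^*$. Hence $x^\circ$ is a vertex, which proves (c). ∎

**Proof of Theorem 2.** Given a formula with $N$ variables and no repeated clauses, take $\gamma=\lceil\log_2N\rceil^{-(\beta+1)}$. We may assume that $N$ is large, by adding variables fixed by unit clauses. By Proposition 1, a standard form of $\mathcal X_\varphi$ can be constructed in polynomial time. Thus $\log L=O(\log N)$ and
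$$\gamma(\log L)^\beta\to0\qquad\text{as }N\to\infty.\tag{16}$$

*Part 2.* If $\varphi$ is unsatisfiable, all three values are at most $11\gamma$. If it is satisfiable, Proposition 2(b) and (3) show that all three are at least $(1-3\gamma)/(2+\omega)$. By (16), an approximation within $(\log L)^\beta$ distinguishes these cases.

*Part 1.* Suppose such an algorithm exists. Run it on $\mathcal X_\varphi$, and accept if its output $x$ is feasible and has $\Phi(x)>0$. By Proposition 2(a), an unsatisfiable formula is never accepted.

If $\varphi$ has exactly one satisfying assignment, then $R_{\rm pure}>0$ by the lower bound in part 2. By Proposition 2, every feasible $x$ with $\Phi(x)\le0$ satisfies
$$\frac{\rho(x)}{R_{\rm pure}}\ge\frac{(2+\omega)(1-3\gamma)}{1+22(2+\omega)\gamma}\ge2+\omega-25(2+\omega)^2\gamma>2+\omega-(\log L)^{-\beta}.$$
Such a formula is therefore accepted with probability at least $2/3$.

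We now use the theorem of Valiant and Vazirani (1986), combined with the standard parsimonious conversion to 3-CNF. It provides a randomized polynomial-time map on 3-CNF formulas with two properties. Unsatisfiable formulas remain unsatisfiable, and a satisfiable formula on $N_0$ variables becomes uniquely satisfiable with probability $\Omega(1/N_0)$. Composing this map with our test and repeating $O(N_0)$ times puts 3-SAT in $\mathrm{RP}$. ∎

### A.2 Extended Analysis

#### Exact formulas

Both formulas rely on the following fact: *every nonnegative affine function $u$ on $\mathcal X$ agrees on $\mathcal X$ with $\sum_{j\in J}\pi_jx_j$ for some $\pi\ge0$.*

Indeed, LP duality gives $u(x)=\min_{\mathcal X}u+\pi^\top x$ on $\mathcal X$, with $\pi\ge0$. Apply this to $C-\mathbf 1^\top x$, where $C=\max_{\mathcal X}\mathbf 1^\top x>0$. The result expresses $C$ as a nonnegative combination of coordinates. The constant $\min_{\mathcal X}u$ can therefore be absorbed into $\pi$.

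**Proof of Theorem 3.** At $\omega=0$, a profile $r$ is admissible exactly when $u:=\eta+z-r$ is nonnegative and satisfies $\max_{\mathcal X}u/(\eta+z)=1$. Write such a function as $u(y)=\sum_{j\in J}\pi_jy_j$ with $\pi\ge0$. Then $1\le\sum_j\pi_j\theta_j$, and so
$$u(x)=\sum_j\pi_j\theta_j\frac{x_j}{\theta_j}\ge\min_{j\in J}\frac{x_j}{\theta_j}.$$
Conversely, each function $u(y)=y_j/\theta_j$ meets both conditions. This proves (5) and the LP formulation.

A vertex is not in the relative interior of $\mathcal X$, so it has a zero coordinate in $J$. Thus $\rho(v)=\eta+z(v)$ for every vertex $v$, which gives $R_{\rm pure}=\rho(\hat v)=\eta$. ∎

**Proof of Proposition 3.** Let $r$ be admissible with vertex anchor $v$. Write $\eta+z(y)-z(v)-r(y)=\pi^\top y$ on $\mathcal X$, with $\pi\ge0$. Evaluating at $v$ gives $\sum_{j:v_j=1}\pi_j=\eta$. For a given $x$, it follows that $\pi^\top x\ge\eta x_j$ for some $j$ with $v_j=1$. This index satisfies $\delta_j\le z(v)\le\eta$, and
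$$r(x)\le r_j(x):=z(x)+\eta(1-x_j)-\delta_j .$$

Conversely, suppose $\delta_j\le\eta$. Then $r_j$ is nonnegative at vertices with $x_j=0$ and at vertices with $x_j=1$. It vanishes at a vertex $v$ attaining $\delta_j$, and $r_j\le\eta+z-z(v)$. So $r_j$ is admissible, which proves the formula.

Finally, let $v\ne\hat v$ be a vertex. Some $j$ has $\hat v_j=1$ and $v_j=0$, since otherwise $v-\hat v$ would be a recession direction of $\mathcal X$. For this index $\delta_j=0$, and hence $\rho(v)\ge\eta+z(v)>\eta\ge\rho(\hat v)$. ∎

#### Convex problems

**Proof of Theorem 4.** Let $r=\operatorname{Reg}(\cdot,c)$. Up to an additive constant, the objective under the reflected cost equals $(\lambda\Delta-r)/(\lambda-1)$. Therefore
$$S_\lambda(c)=\lambda\Delta(x^*(c))+\max_{\mathcal X}(r-\lambda\Delta).\tag{17}$$

*Upper bound.* Suppose $S_\lambda(c)\le\eta$, so that $r\le\eta+\lambda\Delta$. Put
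$$s=\min\Bigl\{\lambda-1,\frac1{2\lambda-1}\Bigr\}<1,\qquad c'=\hat c-s(c-\hat c),\qquad u=x^*(c').$$
The regret function of $c'$ is
$$r'=(1+s)\Delta-sr+G,\qquad G=sr(u)-(1+s)\Delta(u)\ge sr(\hat v)\ge0 .$$
Since $1/s\ge2\lambda-1$,
$$G\le G/s\le\eta+(\lambda-1-1/s)\Delta(u)\le\eta-\lambda\Delta(u).$$
Since $1+s\le\lambda$, we also have $r'-\lambda\Delta\le G$. By (17), $S_\lambda(c')\le\eta$. Thus
$$(1+s)\rho^\lambda(x)\ge sr(x)+r'(x)\ge G\ge sr(\hat v).$$
Taking the supremum over $c$ gives the constant $1+1/s=\max\{2\lambda,\lambda/(\lambda-1)\}$.

*Sharpness.* We use two families of one-dimensional instances indexed by $N\to\infty$. Both have $\hat c=0$, $\hat v=0$, $\Delta=g$, and $0\le g\le1/N$ on $[-1,0]$. For suitable $a,b>0$, we verify three properties:

- every cost in the level set lies in $[-a-o(1),\,b+o(1)]$;
- every such cost has an optimizer in $[-1,0]$;
- $\rho^\lambda(0)\ge b-o(1)$.

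The first two imply that $x=-b/(a+b)$ has worst-case regret at most $ab/(a+b)+o(1)$. With the third, the gain is at least $1+b/a-o(1)$.

In the first family, take $\mathcal X=[-1,N]$, $g(x)=\max\{x,-x/N\}$, and $\eta=\lambda N-1$. A cost $c<-1$ has optimizer $N$, so its score is at least $\lambda N>\eta$. Every other cost has an optimizer in $[-1,0]$. Evaluating (17) at the point $N$ gives $S_\lambda(c)\ge(1+c-\lambda)N$, so costs in the level set satisfy $c\le2\lambda-1$.

Now fix $c\in(0,2\lambda-1)$. For large $N$, its optimizer is $-1$ and
$$S_\lambda(c)\le\lambda/N+c+(1+c-\lambda)_+N\le\eta,\qquad\operatorname{Reg}(0,c)=c-1/N .$$
The three properties hold with $(a,b)=(1,2\lambda-1)$, giving the factor $2\lambda$.

In the second family, take $\mathcal X=[-1-N^2,0]$, $g(x)=(-x-1)_+-x/N$, and $\eta=N$. A cost $c>1+1/N$ is optimized at the left endpoint, so its score is at least $\lambda N^2>\eta$. Every other cost has an optimizer in $[-1,0]$. For $c<0$, evaluating (17) at the left endpoint gives
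$$S_\lambda(c)\ge|c|(1+N^2)-(\lambda-1)(N^2+N+1/N).$$
Costs in the level set therefore satisfy $c\ge-(\lambda-1)-o(1)$. The cost $c=1$ has score at most $1+\lambda/N$ and gives $\operatorname{Reg}(0,1)=1-1/N$. The three properties hold with $(a,b)=(\lambda-1,1)$, giving the factor $\lambda/(\lambda-1)$. ∎
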